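# Uniform Super-Resolution of Many Mutually Interfering Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of point sources from a superposition of $I$ channels, each with its own low-pass point spread function, when one set of point spread functions must serve every input. With random phases, convex demixing recovers *all* separated mixtures of $K$ off-the-grid sources with arbitrary amplitudes once the bandwidth $M$ is of order $K\log I+K_{\max}\log M\log\log M$. Here $K_{\max}$ is the load of the busiest channel. The first term is necessary for every linear measurement, so the bound is optimal when no channel dominates. For random phases the second term is necessary up to powers of $\log\log M$. Nor can it be designed away: a Ramsey argument shows that every pair of phase-only point spread functions fails on some separated mixture of $O(M/(\log M)^{1/5})$ sources.

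## I. Introduction

A sensor that receives $I$ channels at once records

$$y(t)=\sum_{i=1}^I\sum_{k=1}^{K_i}a_{ik}\,g_i(t-\tau_{ik}),\tag{1}$$

where $g_i$ is the known point spread function (PSF) of channel $i$. The task is to find the channel, the location $\tau_{ik}\in[0,1)$ and the amplitude $a_{ik}\in\mathbb C$ of every source. Li and Chi [1] proposed a convex program for this task. They analyzed it for two channels and one fixed signal with random signs. The applications behind (1) require more.

**Imaging and neural recording:** Channels are depth layers or neurons, and there are many of them. The same PSFs serve every frame, and the amplitudes need not have random signs.

**Random access:** Channels are users, and their number may far exceed the bandwidth. Signatures are assigned once and must work for every pattern of activity and delays.

We therefore ask how much bandwidth is needed to recover every mixture with one set of PSFs.

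### A. Related Work and Contributions

Single-channel super-resolution by convex programming was established in [3], [4] and extended to random samples in [5]. The guarantee of [1] needs $M$ of order $K_{\max}\log K\log M$. Its journal version [2] allows arbitrary signs at a cost of order $K_{\max}^2\log K$. Other random measurement models are treated in [6], [7], and [7] removes random signs for a fixed signal.

Uniform guarantees for multichannel convolution are known on a grid. Romberg and Neelamani [8] need order $K\log^5(IM)$ measurements, and the chaos bounds of [9] reduce the number of logarithms. For sampled Fourier and Hadamard matrices, Burstein, Iosevich and Krause [10] recently obtained a restricted isometry bound whose analogue here would be $K\log K\log(IM/K)$. In all these bounds, $\log I$ is multiplied by further logarithms.

Our main result separates the two costs. Each source pays $\log I$, and only the busiest channel pays for the convolution structure. The guarantee is uniform, off the grid and stable under noise. In the two-channel model of [1] it gives $M\ge CK\log M$ for all mixtures at once. We also prove converses for both terms.

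For two channels with binary phases on a grid, our bound corresponds to the $\sqrt{\log n\log\log n}$ comparison of $L_1$ and $L_2$ norms developed in [11]–[13]. From [10], [13] we take the idea of describing a vector by exponential-weights corrections, with one entropy budget shared across scales. What is new is a two-pass argument. Separate predictors for the channels first locate the informative frequencies. A joint predictor then visits those frequencies and does not pay to name them.

The converse for the first term adapts a packing argument of [14]. The converse for the second adapts Bourgain's argument for the Walsh system [12, Appendix]. The integers have no finite subgroups to exploit, so we use Riesz products on Hilbert cubes.

### B. Organization

Section II states the results. Section III proves the guarantee, Section IV proves the converses, and Section V concludes. We write $j=\sqrt{-1}$, $\langle p,x\rangle=x^*p$ and $\langle p,x\rangle_{\mathbb R}=\operatorname{Re}x^*p$, and $\odot$ is the entrywise product. The letters $c,C$ denote positive numerical constants that may change from line to line.

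## II. Uniform Super-Resolution of Interfering Signals

Let $\Omega=\{-2M,\dots,2M\}$ with $M\ge64$, let $N=4M+1$, and let $I\ge2$. Put $c(\tau)=(e^{-j2\pi n\tau})_{n\in\Omega}$. The Fourier coefficients of (1), observed with noise $\nu$, are

$$y=\mathcal Gx^\star+\nu,\qquad \mathcal Gx=\sum_{i=1}^Ig_i\odot x_i,\qquad x_i^\star=\sum_{k=1}^{K_i}a_{ik}c(\tau_{ik}).$$

For an array $x=(x_1,\dots,x_I)$, write $x[n]=(x_{1,n},\dots,x_{I,n})\in\mathbb C^I$.

The atomic norm $\|x\|_{\mathcal A}$ is the infimum of $\sum|a_k|$ over decompositions $x=\sum a_kc(\tau_k)$. The dual norm of $p$ is $\|P\|_\infty$, where $P(\tau)=\sum_{n\in\Omega}p_ne^{j2\pi n\tau}$. In particular, $\|x\|_\infty\le\|x\|_{\mathcal A}\le\|x\|_2$. Convex demixing [1] is the program

$$\min_x\ \sum_{i=1}^I\|x_i\|_{\mathcal A}\quad\text{s.t.}\quad\|y-\mathcal Gx\|_2\le\varepsilon.\tag{2}$$

For $K_{\max}\le K\le IK_{\max}$, let $\mathcal X(K,K_{\max})$ be the set of mixtures with at most $K$ sources in total and at most $K_{\max}$ in each channel. Sources in the same channel must be at least $1/M$ apart on the circle, as in [1]. Nothing is assumed across channels or about amplitudes.

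**Theorem 1.** *Let $\eta\in(0,1)$ and $\lambda=\log(M/\eta)$. Let the $g_{i,n}$ be independent and unimodular, with mean zero. With probability at least $1-\eta$, the following holds whenever*

$$M\ge C\,\big(K\log I+K_{\max}\,\lambda\log\lambda\big).\tag{3}$$

*For every $x^\star\in\mathcal X(K,K_{\max})$ and every $\|\nu\|_2\le\varepsilon$, each solution $\hat x$ of (2) satisfies*

$$\sum_i\|\hat x_i-x_i^\star\|_{\mathcal A}\le C\varepsilon\sqrt{\frac KM},\qquad \sum_i\|\hat x_i-x_i^\star\|_2^2\le C\varepsilon^2\Big(1+\frac{K\lambda\log\lambda}{M}\Big).\tag{4}$$

*In particular, $x^\star$ is the unique solution when $\varepsilon=0$.*

*If instead $I=2$, $g_1\equiv1$, and the $g_{2,n}$ are independent and uniform on the unit circle, then the noiseless conclusion holds with (3) replaced by $M\ge CK\lambda$.*

**Theorem 2.** *Let $M$ exceed a numerical constant and let $2\le K_{\max}\le M$. Suppose that every member of $\mathcal X(K,K_{\max})$ is the unique solution of (2) for its noiseless data, with $\varepsilon=0$.*

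*(a) For arbitrary PSFs, $M\ge cK\log I$.*

*(b) If the PSFs are unimodular, or if they are arbitrary and $I\ge5$, then $M\ge cK_{\max}(\log M)^{1/5}$.*

*(c) If the vectors $g[n]$ are i.i.d. with unimodular entries, then $M\ge cK_{\max}\log M/\log\log M$, outside an event of probability $\exp(-M^{1/5})$. For independent uniform signs, the bound improves to $M\ge cK_{\max}\log M$.*

*Remark 1.* Suppose that $K\ge\lambda K_{\max}$, so that no channel carries more than a $1/\lambda$ share of the load. Then $I\ge\lambda$, and (3) reduces to $M\ge CK\log I$. By Theorem 2(a), whose proof uses only the linearity of $\mathcal G$, this order is necessary and sufficient.

*Remark 2.* On a grid, the identity and a generic unitary matrix can demix all signals of linear sparsity [15]. Theorem 2(b) shows that phase-only convolutions cannot, however they are designed.

*Remark 3.* The second term is not determined exactly. For binary phases, and for the model of [1], our upper and lower bounds differ by one factor of $\log\log M$. For the best possible PSFs in Theorem 2(b), the exponent of $\log M$ lies between $1/5$ and $1$.

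## III. Proof of Theorem 1

We first show that an error of (2) must have small atomic norm relative to its energy. We then show that $\mathcal G$ cannot nearly annihilate any such array.

### A. Descent Directions

We use two known facts about $K$ points $\tau_k$ that are $1/M$-separated. Let $d(\tau)$ be the distance from $\tau$ to these points.

* **Certificate** ([3, Section 2], [4, Lemma 2.4]). For any unimodular numbers $u_k$, there is a trigonometric polynomial $Q$ of degree at most $2M$ with $Q(\tau_k)=u_k$ and $|Q|\le1-c\min(1,M^2d^2)$. It combines $K$ translates of the squared Fejér kernel and of its derivative, with coefficients $O(1)$ and $O(1/M)$ respectively. Hence $\|Q\|_2^2\le\|Q\|_1\le CK/M$.
* **Conditioning** ([16]). The $K\times(2m+1)$ matrix $V=(e^{j2\pi n\tau_k})_{k,\,|n|\le m}$ satisfies $VV^*\succeq(2m-M)\,\mathrm{Id}$.

**Proposition 1.** *If $x=\sum_{k\le K}a_kc(\tau_k)$ is $1/M$-separated, then $\|x\|_{\mathcal A}=\sum|a_k|$. Moreover, there is a numerical $\kappa\in(0,1]$ such that for every $v$,*

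$$\kappa\|v\|_{\mathcal A}\le\|x+v\|_{\mathcal A}-\|x\|_{\mathcal A}+C\sqrt{K/M}\,\|v\|_2 .$$

*Proof.* The case $K=0$ is trivial. Otherwise take $Q$ with $u_k=a_k/|a_k|$ and coefficient vector $q$. This proves the first claim. Choose $p$ with $\|P\|_\infty\le1$ and $\langle p,v\rangle_{\mathbb R}=\|v\|_{\mathcal A}$.

Let $m=\lfloor3M/4\rfloor$ and $m'=\lfloor M/2\rfloor$. The pseudoinverse of $V$ has squared norm at most $4/M$. Its columns are therefore the coefficients of polynomials $\psi_k$ of degree at most $m$ with

$$\psi_k(\tau_l)=\delta_{kl},\qquad\|\psi_k\|_2^2\le4/M,\qquad\sum_k|\psi_k(\tau)|^2\le8 .$$

Define

$$\tilde P(\tau)=\sum_k\psi_k(\tau)^2\big[P(\tau_k)+\beta_k\sin2\pi m'(\tau-\tau_k)\big],\qquad\beta_k=\frac{P'(\tau_k)-2\psi_k'(\tau_k)P(\tau_k)}{2\pi m'} .$$

Bernstein's inequality gives $|\beta_k|\le C$. So $\tilde P$ has degree at most $2M$, with $\|\tilde P\|_\infty\le C$ and $\|\tilde P\|_2^2\le CK/M$.

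The difference $P-\tilde P$ has a double zero at each $\tau_k$. Bernstein's inequality then gives $|P-\tilde P|\le C\min(1,M^2d^2)$. For small $\kappa$, the polynomial $Q+\kappa(P-\tilde P)$ is thus bounded by one and equals $u_k$ at $\tau_k$. Pairing it with $x+v$ yields

$$\|x+v\|_{\mathcal A}\ge\|x\|_{\mathcal A}+\kappa\|v\|_{\mathcal A}-\|q-\kappa\tilde p\|_2\|v\|_2 .\qquad\blacksquare$$

### B. An Entropy Inequality

Let $\tau$ be uniform on $[0,1)$ and let $\zeta$ be independent and uniform on $\{\pm1,\pm j\}$. Define

$$\Phi(p)=\log\mathbb E\exp\langle p,\zeta c(\tau)\rangle_{\mathbb R},\qquad\Psi(p_1,\dots,p_I)=\log\frac1I\sum_ie^{\Phi(p_i)} .$$

Both functions are nonnegative and vanish at zero. Gradients are taken with respect to $\langle\cdot,\cdot\rangle_{\mathbb R}$. Hoeffding's lemma, applied under the tilted measure, gives two bounds:

$$\text{adding }z\in\mathbb C\text{ to }p_n\text{ raises }\Phi\text{ by at most }\langle z,\nabla\Phi(p)_n\rangle_{\mathbb R}+\tfrac12|z|^2;\tag{5}$$

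$$\text{adding }z\in\mathbb C^I\text{ to }p[n]\text{ raises }\Psi\text{ by at most }\langle z,\nabla\Psi(p)[n]\rangle_{\mathbb R}+\tfrac12\|z\|_\infty^2.\tag{6}$$

For $v\ne0$, put $h(v)=\log(2+\|v\|_2^2/\|v\|_{\mathcal A}^2)$, and note that $h(v)\ge1$.

**Proposition 2.** *There is a numerical $C_0\ge1$ such that, for all $p$ and all $v\ne0$,*

$$|\langle p,v\rangle|\le C_0\|v\|_{\mathcal A}\big(\Phi(p)+h(v)\big).$$

*Proof.* We have $\int e^{|P|/\sqrt2}\le4e^{\Phi(p)}$. Truncating $P$ at height $t=\sqrt2(\Phi(p)+h(v))$ gives $P=U+W$ with

$$\|U\|_\infty\le t,\qquad\|W\|_2\le Ce^{-h(v)/2}\le C\|v\|_{\mathcal A}/\|v\|_2 .$$

It suffices to find a decomposition with the same bounds, up to constants, in which both parts have spectrum in $\Omega$. We use the outer-function device from the interpolation of Hardy spaces [17].

Let $\Lambda_k$ be the Fourier multiplier with symbol $(1-|n/M-k|)_+$. It is convolution with a modulated Fejér kernel, hence a contraction on $L_\infty$. Put $T_\pm=\frac12\Lambda_0+\Lambda_{\pm1}+\Lambda_{\pm2}$, so that $P=T_+P+T_-P$. By symmetry we treat only $P_+=T_+P$, whose spectrum lies in $[-M,2M]$.

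Let $\varphi=\log_+(|P_+|/3t)$. Since $\|T_+U\|_\infty\le3t$, we have $\varphi\le|T_+W|/3t$. Let $\tilde\varphi$ be the conjugate function and put $O=\exp(-\varphi+j\tilde\varphi)$. Then $O$ has spectrum in $(-\infty,0]$, and

$$|OP_+|\le3t,\qquad|1-O|\le\min(2,|\varphi-j\tilde\varphi|).$$

Consequently,

$$\|(1-O)P_+\|_2\le3t\sqrt2\,\|\varphi\|_2+2\|T_+W\|_2\le4\|W\|_2 .$$

Now apply $\Lambda_{-1}+\Lambda_0+\Lambda_1+\Lambda_2$ to the identity $P_+=OP_++(1-O)P_+$. This multiplier fixes $P_+$ and removes all frequencies below $-2M$. Neither summand has frequencies above $2M$. The two resulting polynomials have spectrum in $\Omega$, with $L_\infty$ norm at most $12t$ and $L_2$ norm at most $4\|W\|_2$ respectively. Hence

$$|\langle p,v\rangle|\le24t\|v\|_{\mathcal A}+8\|W\|_2\|v\|_2 ,$$

which proves the claim. $\blacksquare$

### C. Locating the Informative Frequencies

For an array $v$, put $A_i=C_0\|v_i\|_{\mathcal A}$ and $h_i=h(v_i)$. Channels with $v_i=0$ are omitted from sums. Call $v$ *normalized* if $\sum A_i=1$, and in that case put

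$$J=\log I+\sum_iA_ih_i\ \ge1 .$$

For a set $\mathcal S$ of channels, $v^{\mathcal S}$ is $v$ with the other channels set to zero. Let $\sigma_l=2^{-l/2}$ for $0\le l\le l_*=\lceil\log_2N\rceil$.

**Proposition 3.** *There is a countable set of descriptions $\omega$, independent of the PSFs, with the following properties. Each description has a depth $l\le l_*$ and a cost $H(\omega)\ge0$, and it determines arrays $w^0,\dots,w^l$.*

*(i) The sum of $e^{-H(\omega)}$ over descriptions whose arrays are not all zero is at most $\eta$.*

*(ii) For every normalized $v$ and every set $\mathcal S$ of nonzero channels, there are descriptions $\omega_0,\dots,\omega_{l_*}$ of depths $0,\dots,l_*$, each extending the previous one. Their arrays are supported on $\mathcal S$, and*

$$\max_n\|v^{\mathcal S}[n]-w^l[n]\|_2\le6\sigma_l\quad\text{for every }l,\tag{7}$$

$$\sum_l\sigma_l^2H(\omega_l)\le CJ+C\lambda\sum_{i\in\mathcal S}A_i^2h_i .\tag{8}$$

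*Proof.* **The descriptions.** A decoder starts at stage $l=0$ with all channels closed. It accepts three kinds of instruction.

* *Open* a closed channel $i$. This sets $a_i=\sigma_l^2$ and $p_i=0$, and costs $\log(8I)$. The channels opened during one stage form a *class*.
* *Correct* a frequency $n$ by a vector $b$ of Gaussian integers indexed by the open channels. On each class $\mathcal I$, we require either $b_{\mathcal I}=0$ or $\|b_{\mathcal I}\|_2^2\ge|\mathcal I|$. The instruction adds $\sigma_lb_i/\sqrt{a_i}$ to each $p_{i,n}$, and costs $3\|b\|_2^2+\log(32N^2/\eta)$.
* *Stop.* This outputs $w_i^l=a_i\nabla\Phi(p_i)$ on open channels and zero elsewhere, and moves to stage $l+1$. It costs $\log8$.

A description of depth $l$ is a word that ends with its $(l+1)$st stop. Its cost is the sum of the costs of its instructions.

For a class of size $s\ge1$,

$$\sum_{\|b\|_2^2\ge s}e^{-3\|b\|_2^2}\le e^{-2s}\Big(\sum_{k\in\mathbb Z}e^{-k^2}\Big)^{2s}\le1 .$$

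So each class contributes a factor of at most two to the sum over admissible $b$, and all classes together contribute at most $2^{l_*+1}\le4N$. Omit the terms $\log(1/\eta)$ for the moment. After any word, the sum of $e^{-\text{cost}}$ over possible next instructions is then at most $3/8$. The sum over all nonempty words is therefore at most one. A nonzero output requires a correction, which restores a factor $\eta$. This proves (i).

**Encoding.** At stage $l$, open the channels $i\in\mathcal S$ with $\sigma_l^2/2<A_i\le\sigma_l^2$. Then $A_i\le a_i<2A_i$ and $\sum a_i\le2$. By Proposition 2, each open channel has a nonnegative potential

$$D_i=a_i\big(\Phi(p_i)+h_i\big)-\langle p_i,v_i\rangle_{\mathbb R},$$

whose initial value is $a_ih_i$.

Let $w$ be what the decoder would currently output. If $w$ satisfies (7), stop. Otherwise choose $n$ such that $r=v^{\mathcal S}[n]-w[n]$ has $\|r\|_2>6\sigma_l$. On open channels, form $b_i$ by rounding the real and imaginary parts of $r_i/(\sigma_l\sqrt{a_i})$ toward zero. Replace $b_{\mathcal I}$ by zero on every class with $\|b_{\mathcal I}\|_2^2<|\mathcal I|$. Issue the correction $(n,b)$.

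Put $z_i=\sigma_l\sqrt{a_i}\,b_i$ on open channels and $z_i=0$ elsewhere. The difference $r-z$ has three parts:

* The closed channels of $\mathcal S$ have $|r_i|\le A_i\le\sigma_l^2/2$, so their part has squared norm at most $\sigma_l^2/2$.
* The rounding error has squared norm at most $2\sigma_l^2\sum a_i\le4\sigma_l^2$.
* The discarded classes have squared norm at most $\sigma_l^2\sum a_i\le2\sigma_l^2$.

Thus $\|r-z\|_2<5\sigma_l$, and so $\|z\|_2\ge\sigma_l$.

Rounding toward zero ensures $\langle z_i,r_i\rangle_{\mathbb R}\ge|z_i|^2$. By (5), the correction lowers each $D_i$ by at least

$$\frac{|z_i|^2}{2a_i}=\frac{\sigma_l^2|b_i|^2}2 .$$

We sum these decreases over all corrections and channels in two ways, first with weights $1$ and then with weights $a_i$:

$$\sum_{\rm corrections}\sigma_l^2\|b\|_2^2\le4\sum_{i\in\mathcal S}A_ih_i,\qquad\sum_{\rm corrections}\sigma_l^2\le\sum_{\rm corrections}\|z\|_2^2\le8\sum_{i\in\mathcal S}A_i^2h_i .$$

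In particular, every stage terminates.

An instruction issued at stage $l$ enters the left side of (8) with total weight at most $2\sigma_l^2$. The openings therefore contribute at most $2\log(8I)\sum a_i$, and the stops contribute a constant. The last display bounds the contribution of the corrections, since $\log(32N^2/\eta)\le C\lambda$. This proves (8). $\blacksquare$

The cost $\lambda$ of naming a frequency appears in (8) with the weights $A_i^2$ rather than $A_i$. This is why only the busiest channel pays it.

### D. A Uniform Bound on Cancellation

Assume that the vectors $g[n]$ are independent and have unimodular entries. Assume also that there are $\rho\in(0,1/2]$ and $u\ge1$ such that, for all $n$ and all $m\in\mathbb C^I$,

$$\mathbb E\exp\Big(-u\,\mathbf 1\Big\{\Big|\sum_ig_{i,n}m_i\Big|\ge\rho\|m\|_2\Big\}\Big)\le e^{-u/9}.\tag{9}$$

**Proposition 4.** *There is a numerical $C_1$ such that the following holds with probability at least $1-\eta$. Let $\theta\ge2$ satisfy $u\theta\ge C_1\lambda\log(2+\theta)$. For any array $v$, put*

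$$\alpha=\sum_i\|v_i\|_{\mathcal A},\qquad\mathcal S=\{i:\|v_i\|_2^2>\theta\|v_i\|_{\mathcal A}^2\},\qquad E=\sum_{i\in\mathcal S}\|v_i\|_2^2 .$$

*Then*

$$E\le C\rho^{-2}\big(\|\mathcal Gv\|_2^2+\alpha^2\log(I\theta/\rho)\big).\tag{10}$$

*Proof.* **The second pass.** Fix a description $\omega$ of depth $l$. For $k\le l$, let $T_k$ be the set of frequencies $n$ for which $k$ is the first index with $\|w^k[n]\|_2\ge12\sigma_k$. Start from the array $p=0$ and visit $T_0,T_1,\dots,T_l$, each in increasing order. At $n\in T_k$, put $m=\nabla\Psi(p)[n]$ and $Z=\sum_ig_{i,n}m_i$, and proceed as follows.

1. If $\|m\|_2\le4\sigma_k$, add $\sigma_kw^k[n]/\|w^k[n]\|_2$ to $p[n]$.
2. If $\|m\|_2>4\sigma_k$ and $|Z|\ge\rho\|m\|_2$, add $-\rho\sigma_k\,\overline{g[n]}\,Z/|Z|$ to $p[n]$.
3. Otherwise do nothing.

Call cases 1 and 2 *successes*. Let $t(\omega)$ count the visits and $s(\omega)$ the successes.

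The order of the visits is fixed by $\omega$, and no frequency is visited twice. So $m$ is independent of the current $g[n]$. Applying (9) successively gives $\mathbb Ee^{-us(\omega)}\le e^{-ut(\omega)/9}$. By Markov's inequality and Proposition 3(i), with probability at least $1-\eta$,

$$t(\omega)\le9s(\omega)+9H(\omega)/u\quad\text{for all }\omega .\tag{11}$$

Descriptions whose arrays are all zero satisfy (11) trivially. The rest of the proof is deterministic.

**Successes are limited.** By homogeneity, let $v$ be normalized. Take the descriptions given by Proposition 3(ii), and run the second pass for $\omega_{l_*}$. Its initial segments are the passes for the other $\omega_l$.

Since $\Phi(p_i)\le\Psi(p)+\log I$, Proposition 2 shows that

$$D=\Psi(p)+J-\sum_i\langle p_i,v_i\rangle_{\mathbb R}$$

is nonnegative. Its initial value is $J$.

In case 1, (7) shows that the added vector has real inner product at least $6\sigma_k^2$ with $v[n]$. By (6), $D$ changes by at most $(4+\frac12-6)\sigma_k^2\le-\rho^2\sigma_k^2$.

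In case 2, (6) shows that $D$ changes by at most

$$-\rho\sigma_k|Z|+\tfrac12\rho^2\sigma_k^2+\rho\sigma_k|(\mathcal Gv)_n|\le-\rho^2\sigma_k^2+|(\mathcal Gv)_n|^2 .$$

Hence the numbers $s_k$ of successes in $T_k$ satisfy

$$\rho^2\sum_k\sigma_k^2s_k\le J+\|\mathcal Gv\|_2^2 .\tag{12}$$

**Bounding the energy.** If $n\in T_k$ and $k\ge1$, then (7) gives $\|v^{\mathcal S}[n]\|_2\le18\sigma_{k-1}$. If $n\in T_0$, this norm is at most one. If $n$ is never visited, it is at most $18/\sqrt N$. Therefore

$$E\le324+648\sum_k\sigma_k^2\,t(\omega_k).$$

Also $\sum_k\sigma_k^2s(\omega_k)\le2\sum_k\sigma_k^2s_k$. Combining (11), (12) and (8) gives

$$E\le C\rho^{-2}\big(\|\mathcal Gv\|_2^2+J\big)+\frac{C\lambda}u\sum_{i\in\mathcal S}A_i^2h_i .\tag{13}$$

The function $\log(2+x)/x$ is decreasing. So for $i\in\mathcal S$ we have $A_i^2h_i\le C_0^2\|v_i\|_2^2\log(2+\theta)/\theta$. When $C_1$ is large, the last term of (13) is at most $E/4$.

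By Jensen's inequality and Cauchy–Schwarz,

$$\sum_iA_ih_i\le2\log\sum_iA_ie^{h_i/2}\le2\log\big(\sqrt{2+\theta}+C\sqrt{IE}\big).$$

Hence $J\le C\log(I\theta)+\log(1+E)$. Finally, $\log(1+E)\le\delta E+\log(1/\delta)$ for $0<\delta\le1$. Taking $\delta$ to be a small multiple of $\rho^2$ and absorbing the terms in $E$ proves (10). $\blacksquare$

### E. Completing the Proof

Let $v=\hat x-x^\star$, so that $\|\mathcal Gv\|_2\le2\varepsilon$. Since $x^\star$ is feasible, summing Proposition 1 over the channels gives

$$\alpha\le C\sum_i\sqrt{K_i/M}\,\|v_i\|_2\le C\sqrt{KE/M}+C\alpha\sqrt{K_{\max}\theta/M}.$$

The two terms come from the channels inside and outside $\mathcal S$. Suppose that, for a sufficiently large constant,

$$M\ge C\big(K_{\max}\theta+K\rho^{-2}\log(I\theta/\rho)\big).\tag{14}$$

Then $\alpha^2\le CKE/M$. Substituting this into (10) gives

$$E\le C\rho^{-2}\varepsilon^2,\qquad\alpha^2\le C\rho^{-2}\varepsilon^2K/M .$$

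Since $\sum_i\|v_i\|_2^2\le E+\theta\alpha^2$, it remains only to choose the parameters.

**Mean-zero phases.** The sum $Z=\sum_ig_{i,n}m_i$ has $\mathbb E|Z|^2=\|m\|_2^2$ and $\mathbb E|Z|^4\le3\|m\|_2^4$. The Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\|m\|_2/2)\ge3/16$. So (9) holds with $\rho=1/2$ and $u=1$, and we may take $\theta=C\lambda\log\lambda$.

If $I\ge\lambda$, then $K\log\theta\le CK\log I$. Otherwise $K\le\lambda K_{\max}$, and $K\log\theta\le CK_{\max}\lambda\log\lambda$. In both cases (3) implies (14), and (4) follows.

**Two channels with uniform phases.** Here $|m_1+g_{2,n}m_2|\ge\|m\|_2|\sin\phi|$ for a uniformly distributed angle $\phi$. The event in (9) therefore fails with probability at most $\rho$. Take $\rho=\lambda^{-1/4}/e$ and $u=\log(1/\rho)$. The left side of (9) is then at most $2\rho\le\rho^{1/9}$, as required. We may take $\theta=C\lambda$, and (14) follows from $M\ge CK\lambda$. $\blacksquare$

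## IV. Proof of Theorem 2

### A. The Cost of Many Channels

Place all sources on the grid $\{0,1/M,\dots,(M-1)/M\}$, where the separation condition is automatic. We must have $K\le N$, since otherwise a nonzero member of the class would produce zero data. This proves (a) when $I$ is bounded by a constant.

Let $k_0=\lfloor K/2\rfloor$. Among the $IM$ pairs of a channel and a grid point, we choose $k$ disjoint blocks of a common size $b$.

* If $k_0\le I$, take $k=k_0$ blocks, each consisting of $\lfloor I/k_0\rfloor$ whole channels.
* Otherwise put $r=\lfloor k_0/I\rfloor$, and take $r$ blocks of size $\lfloor M/r\rfloor$ in each channel.

In both cases $K/6\le k\le K/2$, each channel meets at most $K_{\max}/2$ blocks, and $b\ge IM/(2k)\ge I/5$.

Greedy selection gives at least $(b/4)^{k/2}$ ways to choose one point in each block, such that any two choices differ in at least $k/2$ blocks. Give the chosen sources unit amplitude. These mixtures and their pairwise differences all belong to $\mathcal X(K,K_{\max})$.

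The optimal value of the noiseless program is a norm on the range of $\mathcal G$, whose real dimension is at most $2N$. By hypothesis and Proposition 1, the data of our mixtures have norm $k$ and pairwise distances at least $k$. Comparing volumes gives $(b/4)^{k/2}\le3^{2N}$, which proves (a).

### B. From Repeated Values to Failure

From now on $M$ is large. Every $n\in\Omega$ that is not divisible by $M$ can be written as $n=r+kM$, with $1\le r<M$ and $k\in\{-2,-1,0,1\}$. We attach a label to each $r$.

* For unimodular PSFs, the label is $\gamma(r)=(g_{2,r+kM}/g_{1,r+kM})_k\in\mathbb C^4$.
* For arbitrary PSFs with $I\ge5$, the label is a vector $z(r)\in\mathbb C^5$ with $\|z(r)\|_1=1$ and $\sum_{i\le5}g_{i,r+kM}z_i(r)=0$ for all four $k$.

Partition the possible labels into cells of $\ell_\infty$ diameter at most $0.01/\sqrt{\log M}$. At most $(\log M)^6$ cells are needed. The *color* of $r$ is the cell that contains its label.

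Call a polynomial $W(\tau)=\sum_{r\in B}W_re^{j2\pi r\tau}$ *$L$-concentrated* if

$$\int_0^1|W|=1\qquad\text{and}\qquad\int_0^1\min(|W|,L)\le0.005 .$$

**Proposition 5.** *Suppose that a monochromatic set $B\subset[1,\sqrt M]$ with $|B|\le\log M$ supports an $L$-concentrated polynomial. Then some $1/M$-separated mixture of at most $10M/L$ sources is not a solution of (2) for its noiseless data.*

*Proof.* For $z\in\mathbb C^4$, let $W\otimes z\in\mathbb C^\Omega$ have the entry $W_rz_k$ at $r+kM$ for $r\in B$, and zeros elsewhere. Put $d(t)=(e^{-j2\pi kt})_k$ and $\tau_m=(m+t)/M$. A direct computation gives

$$W\otimes d(t)=\frac1M\sum_{m=0}^{M-1}W(\tau_m)\,c(\tau_m).\tag{15}$$

Bernstein's inequality gives $\int|W'|\le2\pi\sqrt M$. So the averages of $|W|$ and of $\min(|W|,L)$ over the points $\tau_m$ are within $2\pi/\sqrt M$ of the corresponding integrals.

Let $x^t$ consist of the terms of (15) with $|W(\tau_m)|>L$, and let $\xi^t$ be the remainder. Then $x^t$ is separated and has at most $2M/L$ sources. Moreover,

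$$\|x^t\|_{\mathcal A}\ge0.98,\qquad\|\xi^t\|_{\mathcal A}\le0.01 .$$

Any $z\in\mathbb C^4$ equals $\int_0^1\langle z,d(t)\rangle\,d(t)\,dt$. Hence (15) also gives $\|W\otimes z\|_{\mathcal A}\le(1+o(1))\|z\|_2$. Note that $|W_r|\le1$.

**Unimodular PSFs.** Let $\gamma$ be the label of some element of $B$. The function $|\sum_k\gamma_ke^{-j2\pi kt}|^2$ has mean $4$ and a third Fourier coefficient of modulus one. Its average over three suitably placed equispaced points is therefore $6$. So there are $t$ and a unimodular $\zeta$ for which $z=d(0)+\zeta\gamma\odot d(t)$ satisfies

$$\|z\|_2^2\le8-2\sqrt6<1.765^2 .$$

Put $f=W\otimes d(0)+\zeta\,(g_2/g_1)\odot(W\otimes d(t))$. Because $B$ is monochromatic, $\|f-W\otimes z\|_2\le0.02$. Thus $\|f\|_{\mathcal A}\le1.79$.

The two-channel mixture $(x^0,\zeta x^t)$ has objective value at least $1.96$. The pair $(f-\xi^0,-\zeta\xi^t)$ produces the same data and has objective value at most $1.81$.

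**Arbitrary PSFs.** Let $z$ be the label of some element of $B$. For $i\le5$, let $v_i$ have the entry $W_rz_i(r)$ at $r+kM$ for $r\in B$, and zeros elsewhere. Set the other channels to zero. Then $\mathcal Gv=0$ and $\|v_i-z_iW\otimes d(0)\|_2\le0.02$.

The mixture $(z_ix^0)_{i\le5}$ has objective value at least $0.98$. Subtracting $v$ leaves the data unchanged and lowers the objective to at most $0.11$. $\blacksquare$

### C. Finding a Concentrated Polynomial

Part (b) follows from Proposition 5 and the next statement. Its first step is a lacunary form of the Hilbert cube lemma [18].

**Proposition 6.** *For large $M$, every coloring of $\{1,\dots,\lfloor\sqrt M\rfloor\}$ with at most $(\log M)^6$ colors has a monochromatic set of size at most $\log M$ that supports a $(\log M)^{1/5}$-concentrated polynomial.*

*Proof.* Put $n_0=\lfloor\sqrt M\rfloor$ and $d=\lfloor0.99\log_2\log M\rfloor$. Let $\delta_0=(\log M)^{-6}$ and $\delta_{k+1}=\delta_k^2/4$. Let $B_0$ be the largest color class, and let $a_0=1$.

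Suppose that $|B_k|\ge\delta_kn_0$. Put $R=8^da_k$ and $m=\lceil4/\delta_k\rceil$, and consider the translates $B_k+iR$ for $0\le i<m$. Provided that $4R/\delta_k\le n_0$, they lie in $[1,2n_0]$. By Cauchy–Schwarz, their intersections over all ordered pairs have total size at least $m^2|B_k|^2/(2n_0)$. The diagonal pairs contribute at most half of this bound. Hence there is an integer $a_{k+1}\in[R,4R/\delta_k]$ such that

$$B_{k+1}=B_k\cap(B_k-a_{k+1})\quad\text{has size at least }\delta_{k+1}n_0 .$$

For $k<d$, the proviso holds because $\log(4R/\delta_k)\le Cd^2+C2^d\log\log M=o(\log M)$.

Take $r_0\in B_d$. All subset sums of $a_1,\dots,a_d$, shifted by $r_0$, lie in $B_0$. There are $2^d\le\log M$ of them. Let $W$ be

$$e^{j2\pi r_0\tau}\prod_{k=1}^d\big(1+e^{j2\pi a_k\tau}\big)$$

divided by its $L_1$ norm.

For $0<s\le1$, put $f_k(\tau)=\prod_{i\le k}|1+e^{j2\pi a_i\tau}|^s$ and

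$$\mu_s=\int_0^1|1+e^{j2\pi\tau}|^s\,d\tau=\frac{\Gamma(1+s)}{\Gamma(1+s/2)^2}\ge1 .$$

The total variation of $f_k$ is at most $2^{d+2}a_k$. Splitting $[0,1]$ into the $a_{k+1}$ periods of the next factor gives

$$\Big|\int f_{k+1}-\mu_s\int f_k\Big|\le\mu_s\,2^{d+2}a_k/a_{k+1}\le4^{1-d}\mu_s .$$

Thus $\int f_d=(1+o(1))\mu_s^d$. For fixed $s<1$ it follows that

$$\int\min(|W|,L)\le L^{1-s}\int|W|^s=(1+o(1))\big(Le^{-d\kappa_s}\big)^{1-s},\qquad\kappa_s=\frac{s\log\mu_1-\log\mu_s}{1-s}.$$

As $s\uparrow1$, we have $\kappa_s\to(2\log2-1)-\log(4/\pi)=\log\pi-1$. Since $0.99(\log\pi-1)/\log2>0.206$, we can fix $s$ so that the bound tends to zero for $L=(\log M)^{1/5}$. $\blacksquare$

For part (c), the labels $\gamma(r)$ are i.i.d., and some color has probability at least $(\log M)^{-6}$. An interval of length $\ell=\lfloor\log M/(24\log\log M)\rfloor$ is therefore monochromatic with probability at least $M^{-1/4}$. For uniform signs, each label equals $(1,1,1,1)$ with probability $1/16$, so the same holds with $\ell=\lfloor(\log M)/12\rfloor$.

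The range $[1,\sqrt M]$ contains at least $\sqrt M/\log M$ disjoint intervals of length $\ell$. With probability at least $1-\exp(-M^{1/5})$, one of them is monochromatic. It supports a modulated Fejér kernel $W$ with $\int|W|=1$ and $|W(\tau)|\le C/(\ell\tau^2)$ for $|\tau|\le1/2$. Then $\int\min(|W|,L)\le C\sqrt{L/\ell}$, so $W$ is $c\ell$-concentrated. Proposition 5 gives (c). $\blacksquare$

## V. Conclusions

One draw of random-phase PSFs lets convex demixing recover every separated mixture, for any number of channels and any amplitudes. When the load is shared, the required bandwidth has the optimal order $K\log I$. When one channel dominates, an additional factor that grows with $M$ is unavoidable for all phase-only PSFs. Its exact order remains open, both for random phases and for the best design.
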